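# Exact Coverage Probabilities and Sample Sizes for Deconvolving a Density

Claude

*Autonomous unpublished manuscript*

A density $f$, bounded together with its $k$th derivative by $B$, is to be estimated at a point from $n$ observations contaminated by standard normal errors. Carroll and Hall showed that the best rate is $(\log n)^{-k/2}$. A logarithmic rate, even with its sharp constant, determines the necessary sample size only up to a factor $n^{o(1)}$. For $k\ge2$ this article determines it up to a factor $1+o(1)$. Write the tolerance as $a=K_kBT^{-k}$, where $K_k$ is Favard's constant, and put $z^2=8e^4\pi^{-4}B^2nT^{2-2k}e^{-T^2}$. If $k\ge2$, $a\to0$, and $z$ stays away from zero, then the best guaranteed probability of an error at most $a$ is $\Phi\{(1+o(1))z\}$. The minimax mean squared error is found to the same precision. For every $k\ge1$ we give necessary and sufficient conditions for a sequence of tolerances to be attainable, both uniformly and for each fixed density in the closed class. The results extend to a family of errors that includes the symmetric stable laws of index greater than 1.

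KEY WORDS: Deconvolution; Euler spline; Favard constant; Fixed-length confidence interval; Measurement error; Minimax risk.

## 1. INTRODUCTION

Let $Y_1,\ldots,Y_n$ be independent copies of $Y=X+Z$, where $X$ has an unknown density $f$ and $Z$ is an independent error with known characteristic function $\phi$. Our question is how large $n$ must be if $f(x_0)$ is to be found within a given tolerance with a given probability.

Carroll and Hall (1988) proved that for normal errors and densities with $k$ bounded derivatives the optimal rate is $(\log n)^{-k/2}$. It is attained by the kernel estimators of Stefanski and Carroll (1990). Zhang (1990) and Fan (1991) obtained rates for other error laws, and Lounici and Nickl (2011) treated uniform loss. Meister (2007) showed that compact support of $f$ improves the rate.

Sharp leading constants are known for classes defined by quadratic conditions on the Fourier transform. Efromovich (1997) found them for periodic classes of Sobolev type, and Butucea and Tsybakov (2008) for classes of infinitely differentiable densities. These are the sharpest earlier results that we know. When the rate is logarithmic, however, a leading constant does not answer our question. An estimator can discard all but $n/\log n$ of the observations and still attain it.

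We work with the class of Carroll and Hall and with their criterion, the probability of an error at most $a_n$. For normal errors and each $k\ge1$, we replace their necessary condition on $a_n$ by one that is necessary and sufficient for each value of the bound $B$. For $k\ge2$ we find the best guaranteed probability itself, and hence the asymptotically exact sample size. For example, with $k=2$ and standard normal errors, tolerance $a$ at confidence level $1-\alpha>1/2$ requires
$$
n\sim\frac{\pi^6\{\Phi^{-1}(1-\alpha)\}^2}{64e^4aB}\exp\Big(\frac{\pi^2B}{8a}\Big)\qquad(a\to0),
$$
where $\Phi$ is the standard normal distribution function.

Carroll and Hall recorded a referee's concern that their theorem might be too pessimistic because it is minimax. For the closure of their class, we determine exactly which tolerances can be attained when uniformity in $f$ is dropped. Neither the rate nor the leading constant changes, but the next term does. For the general distinction between fixed and uniform asymptotics, see Brown, Low, and Zhao (1997).

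Several of our tools are borrowed. Matching a linear estimator with a hardest pair of densities is the method of Donoho and Liu (1991) and Donoho (1994). The leading constant, the basic kernel, and the Euler spline come from the approximation theory of Favard, Akhiezer, and Krein (see Achieser 1956). Our integral formula for the approximation error is of a type due to Bernstein; see Littmann (2005) for truncated powers. That the stochastic error is governed by the edge of the kernel's spectrum was shown by van Es and Uh (2005). The new step is the explicit solution of the extremal problem at that edge. A single phase function supplies both a correction to the kernel and a matching pair of densities.

Section 2 states the results for normal errors, and Section 3 extends them to other errors. Proofs are in the Appendix.

## 2. EXACT ACCURACY WHEN ERRORS ARE NORMAL

Fix an integer $k\ge1$, a bound $B>0$, and a point $x_0$. Let $C_k(B)$ be the class of densities $f\le B$ for which $f^{(k-1)}$ is Lipschitz with constant $B$. This is the $L_1$ closure of the class of Carroll and Hall, who require $f^{(k)}$ to exist everywhere. Theorems 1 and 2 hold for either version, because their lower bounds use infinitely differentiable densities.

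The best guaranteed coverage probability at tolerance $a$ is
$$
\Pi_n(a)=\sup_{\hat f}\ \inf_{f\in C_k(B)}P_f\{|\hat f(x_0)-f(x_0)|\le a\},\tag{2.1}
$$
the supremum being over all estimators. Favard's constant is
$$
K_k=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}},
$$
so that $K_1=\pi/2$ and $K_2=\pi^2/8$. Given $a_n>0$, put
$$
T_n=(K_kB/a_n)^{1/k},\qquad z_n=2^{3/2}(e/\pi)^2B\,n^{1/2}\,T_n^{1-k}e^{-T_n^2/2}.\tag{2.2}
$$

**Theorem 1.** Let the errors be $N(0,1)$ and let $a_n\to0$.

(a) For every $k\ge1$, we have $\Pi_n(a_n)\to1$ if and only if
$$
\log n-(k-1)\log\log n-(K_kB/a_n)^{2/k}\to+\infty.\tag{2.3}
$$
Also, $\Pi_n(a_n)\le\Phi(Cz_n)$ for large $n$, where $C$ depends only on $k$ and $B$.

(b) If $k\ge2$ and $\liminf z_n>0$, then
$$
\Pi_n(a_n)=\Phi\{(1+o(1))z_n\}.\tag{2.4}
$$
If $k=1$ and $\liminf z_n>0$, then (2.4) holds with $\ge$ in place of equality.

Theorem 1 of Carroll and Hall says that if the guaranteed coverage tends to 1 for every $B$, then $(\log n)^{k/2}a_n\to\infty$. This follows from the leading term of (2.3).

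The proof applies along any sequence of pairs $(n,a)$ with $a\to0$, and $\Pi_n(a)$ is nondecreasing in both arguments. We may therefore invert (2.4). Let $k\ge2$ and $\tau=\Phi^{-1}(1-\alpha)$. As $a\to0$, uniformly in $0<\alpha\le\alpha_0<1/2$, the least $n$ with $\Pi_n(a)\ge1-\alpha$ satisfies
$$
n\sim\frac{\pi^4\tau^2}{8e^4B^2}\,T^{2k-2}e^{T^2},\qquad T=(K_kB/a)^{1/k}.\tag{2.5}
$$
For fixed $\alpha<1/2$, the infimum of the half-lengths of fixed-length confidence intervals of level $1-\alpha$ is
$$
K_kB\Big\{\log n-(k-1)\log\log n+\log\frac{8e^4B^2}{\pi^4\tau^2}+o(1)\Big\}^{-k/2}.\tag{2.6}
$$

An estimator attaining (2.4) is constructed as follows. Write $\tilde F(t)=\int F(x)e^{-itx}dx$, and put
$$
\mu(\lambda)=\frac{2\lambda^{k-1}}{(k-1)!\,\{e^\lambda+(-1)^ke^{-\lambda}\}},\qquad
G_k(t)=t^k\int_0^\infty\sinh\{\lambda(1-t)\}\mu(\lambda)\,d\lambda\tag{2.7}
$$
for $0<t<1$, with $G_k(0)=1$ and $G_k(t)=0$ for $t\ge1$. This is the transform of the classical Favard kernel. Next define
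$$
\theta(u)=\int_0^u\{\pi v\coth(\pi v/2)-2\}\,dv,\qquad
b_\varepsilon(u)=\frac{\pi^2e^{i\theta(u)-\varepsilon u^2}}{4\sinh^2(\pi u/2)}-\frac1{u^2},\tag{2.8}
$$
and let $\tilde b(s)=(1-|s|/r)_+\,\tilde b_\varepsilon(s)$. The estimator with cutoff $T$ is
$$
\hat f(x_0)=\frac1{\pi n}\sum_{j=1}^n\operatorname{Re}\int_0^\infty
\Big[G_k\Big(\frac tT\Big)-\frac{kK_k}{4T^2}\Big(\frac tT\Big)^k\tilde b\{T(t-T)\}\Big]e^{it(Y_j-x_0)+t^2/2}\,dt.\tag{2.9}
$$
It attains (2.4) with $T=T_n$ and suitable slowly changing $\varepsilon\to0$ and $r\to\infty$. With another cutoff it attains the following risk.

**Theorem 2.** Let the errors be $N(0,1)$ and let $k\ge2$. Then
$$
\inf_{\hat f}\sup_{f\in C_k(B)}E_f\{\hat f(x_0)-f(x_0)\}^2
=K_k^2B^2\Big\{\log n-(k-2)\log\log n+\log\frac{8e^5B^2}{k\pi^4}+o(1)\Big\}^{-k}.
$$

The hardest densities in these theorems change with $n$. The next result describes what is possible when the density is held fixed.

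**Theorem 3.** Let the errors be $N(0,1)$, let $k\ge1$, and put $t_n=(\log n)^{1/2}$.

(a) If $\limsup(T_n-t_n)<\infty$, then the estimator (2.9) with $b=0$ and $T=t_n-1$ satisfies
$$
P_f\{|\hat f(x_0)-f(x_0)|\le a_n\}\to1\quad\text{for each }f\in C_k(B).
$$

(b) If $\limsup(T_n-t_n)=\infty$, then for every sequence of estimators,
$$
\liminf_{n\to\infty}P_f\{|\hat f(x_0)-f(x_0)|\le a_n\}\le\tfrac12
$$
for all $f$ in a dense $G_\delta$ subset of $C_k(B)$ in the $L_1$ metric.

Thus giving up uniformity allows the tolerance $K_kB(\log n)^{-k/2}$ to be reduced by a relative amount $O\{(\log n)^{-1/2}\}$, and by no more. Part (b) needs the closed class. If $f^{(k)}(x_0)$ exists, then a kernel of higher order has bias $o(T^{-k})$ at that particular $f$.

## 3. EXACT ACCURACY FOR OTHER ERRORS

The proofs depend on the error law mainly through the logarithmic derivative of $\phi$. Assume that, for some $\gamma>0$ and $\beta>1$,
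$$
E|Z|<\infty,\qquad \phi\text{ has no real zeros},\qquad
\phi'(t)/\phi(t)=-\{1+o(1)\}\gamma t^{\beta-1}\quad(t\to\infty).\tag{3.1}
$$
This holds for normal laws and for symmetric stable laws of index $\beta\in(1,2)$. It continues to hold if an independent gamma or double-exponential variable is added to such an error. Put
$$
S=\gamma T^{\beta-1},\quad N=ST,\quad a(T)=K_kBT^{-k},\quad
\zeta(T)=2^{3/2}(e/\pi)^2BST^{-k}|\phi(T)|.\tag{3.2}
$$
Keep $T_n$ as in (2.2), and now let $z_n=n^{1/2}\zeta(T_n)$. For standard normal errors $S=T$ and $N=T^2$, so the two definitions of $z_n$ agree.

**Theorem 4.** Assume (3.1).

(a) Let $k\ge\beta-1$ and $a_n\to0$. Then $\Pi_n(a_n)\le\Phi(Cz_n)$ for large $n$, with $C$ depending only on $k$, $B$, and the error law. If $\liminf z_n>0$, then $\Pi_n(a_n)\ge\Phi\{(1+o(1))z_n\}$. In particular, $\Pi_n(a_n)\to1$ if and only if $z_n\to\infty$.

(b) Let $k>\beta-1$. Then (2.4) holds whenever $a_n\to0$ and $\liminf z_n>0$. The minimax mean squared error is
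$$
a(T)^2\Big\{1-\frac{k+o(1)}N\Big\},
$$
where $T$ is the largest root of $nN\zeta(T)^2=k$.

(c) For every $k\ge1$, Theorem 3 holds with $t_n$ the largest root of $n|\phi(t)|^2=1$, and with $1/\phi(t)$ replacing $e^{t^2/2}$ in the estimator.

The constant in $\zeta$ has the following informal explanation, which is not used in the proofs. Convolution with the error law changes a wave $e^{iTx}A(x/S)$ into approximately $\phi(-T)e^{iTx}A(x/S+i)$. So the smoothness constraint acts on $A$ along the real axis, whereas the data see $A$ along the line $\operatorname{Im}u=1$. The influence of that line on the local frequency at the origin is given by the normal derivative of the Poisson kernel of the strip. This is the logistic density
$$
\rho(u)=\frac{\pi}{4\cosh^2(\pi u/2)}.
$$
The hardest densities are close to $S^{-1}\rho(x/S)$, and the factor $e^2/\pi$ is the exponential of the entropy of $\rho$.

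## 4. DISCUSSION

Formula (2.5) makes it possible to compare deconvolution estimators by the numbers of observations they need. The correction in (2.9) is invisible in the leading constant, but it matters on this scale. For the uncorrected kernel with cutoff $T_n+s/S$, $s>0$, the bounds of the Appendix replace $z_n$ by $\pi^2se^{-s-2}z_n$. At the best value $s=1$, that guarantee needs $e^6/\pi^4\approx4.14$ times as many observations.

For normal errors with $k=1$ we have the exact threshold (2.3), but the sample size only up to a constant factor. In that case the perturbation has the same order as the density carrying it, and positivity restricts our construction. Cauchy errors are not covered by (3.1). All the results are asymptotic and take $k$ as known.

## APPENDIX: PROOFS OF THE THEOREMS

We prove Theorem 4 and deduce the others from it. Take $x_0=0$, assume (3.1), and abbreviate $a=a(T)$ and $\zeta=\zeta(T)$. In Sections A.1–A.3 limits are as $T\to\infty$. Positive constants $c$ and $C$ do not depend on $T$ or $n$, but may depend on auxiliary quantities that have been fixed.

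### A.1 Preliminaries

Put $m_T(s)=\phi(T+s/S)/\phi(T)$. Then
$$
m_T(s)\to e^{-s},\qquad m_T'(s)\to-e^{-s}\qquad\text{locally uniformly},\tag{A.1}
$$
$$
|m_T(s)|+|m_T'(s)|\le C\min\{e^{-s+|s|/4},\,e^{5N/4}\}\qquad(s\in\mathbb R),\tag{A.2}
$$
$$
|m_T(s)|\ge ce^{|s|/(2\beta)}\qquad(-N\le s\le0).\tag{A.3}
$$
All three follow by integrating $\phi'/\phi$, the first immediately. For $s\ge0$ and large $T$ we get $|m_T|\le e^{-7s/8}$ and $|m_T'|\le2(1+s/N)^{\beta-1}|m_T|$.

For $-N\le s\le0$, the integral $I=\int_{T+s/S}^T\gamma t^{\beta-1}dt$ lies between $|s|/\beta$ and $|s|$. On this range $I/2-C\le\log|m_T|\le5I/4+C$ and $|m_T'|\le C|m_T|$. Taking $s=-N$ gives
$$
|\phi(T)|\ge ce^{-5N/4}.\tag{A.4}
$$
Since $|\phi|\le1$ and $|\phi'|\le E|Z|$, this proves the rest of (A.2).

The function $\theta$ in (2.8) is analytic for $|\operatorname{Im}u|<2$, real and increasing on the real axis, and $O(u^3)$ at zero. In the strip $|\operatorname{Im}u|\le3/2$, each derivative of $\theta$ is $O(1+|u|)$, and hence so is $\operatorname{Im}\theta$. For real $u$,
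$$
\operatorname{Im}\theta'(u+i)=\pi\tanh(\pi u/2),\qquad
\theta(i)=i\int_0^1\{\pi v\cot(\pi v/2)-2\}\,dv=i(\log4-2).
$$
Integration and reflection in the real axis now give the identity on which both bounds rest:
$$
|e^{i\theta(u+i)}|=|e^{i\theta(u-i)}|^{-1}=\frac{e^2}{4\cosh^2(\pi u/2)}=\frac{e^2}{\pi}\rho(u).\tag{A.5}
$$

### A.2 The Estimator

**Lemma 1.** Put $\sigma=ka/(N\zeta)$. For large $T$ there are real functions $L_T$ with $\sup|L_T|\le2\sigma$ such that, uniformly in $f\in C_k(B)$,
$$
|E_fL_T(Y)-f(0)|\le a\Big\{1-\frac{k+o(1)}N\Big\},\qquad E_fL_T(Y)^2\le\{1+o(1)\}\sigma^2.
$$

*Proof. Step 1: the Favard kernel.* Define
$$
w(x)=\frac1\pi\int_0^\infty\frac{\lambda\mu(\lambda)}{x^2+\lambda^2}\,d\lambda,\qquad q(x)=w(x)\cos(x-k\pi/2).
$$
Expanding $\mu$ in a geometric series shows that, as $|x|\uparrow\infty$,
$$
x^2w(x)\uparrow c_k:=\frac1\pi\int_0^\infty\lambda\mu(\lambda)\,d\lambda=\frac{kK_k}2.\tag{A.6}
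$$
The function $q$ is integrable. For $k\ge2$ this is because $\mu$ is integrable, and for $k=1$ it follows from (A.6) and $w(x)\le1/(2|x|)$. By Fubini's theorem,
$$
(it)^k\tilde q(t)=\frac{t^k}2\int_0^\infty\{e^{-\lambda|t-1|}+(-1)^ke^{-\lambda|t+1|}\}\mu(\lambda)\,d\lambda.
$$
For every $t>0$ the right side equals 1 if $|t-1|$ is replaced by $t-1$. Subtracting, we obtain $1-(it)^k\tilde q(t)=G_k(t)$ for $t\ge0$. Thus $G_k$ is continuous, and (2.7) gives
$$
G_k(t)\sim\pi c_k(1-t)\quad(t\uparrow1),\qquad |G_k(t)|\le C(1-t)\quad(0\le t\le1).\tag{A.7}
$$

The sign of $q$ has the boundedly convergent series
$$
\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{l}\cos\{l(x-k\pi/2)\},\qquad l=2j+1.
$$
Since $\tilde q(l)=(il)^{-k}$, the integral of $q$ against the $j$th cosine is $(-1)^{jk}l^{-k}$. Hence $\|q\|_1=K_k$.

*Step 2: a corrected kernel and its bias.* Fix a continuous, integrable, complex function $b$ whose transform has compact support. It extends to an entire function. Put
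$$
J(b)=\int\{|u^{-2}+b(u)|-u^{-2}\}\,du,\qquad M(b)=\sup_{u\in\mathbb R}|(u-i)^{-2}+b(u-i)|,
$$
$$
Q(x)=T^{1-k}\operatorname{Re}\big[i^{-k}e^{iTx}\{w(Tx)+c_kN^{-2}b(x/S)\}\big].
$$
Let $G(t)=1-(it)^k\tilde Q(t)$. Then $G(-t)=\overline{G(t)}$ and, for large $T$,
$$
G(t)=G_k(t/T)-\frac{c_k}{2N}(t/T)^k\,\tilde b\{S(t-T)\}\qquad(t\ge0).
$$
In particular $G$ has compact support. Define
$$
L(y)=\frac1{2\pi}\int\frac{G(t)}{\phi(t)}e^{ity}dt,\qquad W(x)=EL(x+Z)=\frac1{2\pi}\int G(t)e^{itx}dt.
$$
For standard normal errors, $n^{-1}\sum L(Y_j)$ is (2.9).

Taking transforms shows that $F-W*F=Q*F^{(k)}$ for Schwartz functions $F$. The identity extends to $F(x)=f(-x)$ with $f\in C_k(B)$, because both sides are then bounded and continuous and have the same convolution with every Schwartz function. At zero it reads
$$
f(0)-E_fL(Y)=(-1)^k\int Qf^{(k)}.\tag{A.8}
$$

Write $w_N(u)=N^2w(Nu)/c_k$, which tends to $u^{-2}$ for $u\ne0$. Then
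$$
T^k\|Q\|_1=K_k+\frac{c_k}N\int\Big(\big|\operatorname{Re}[i^{-k}e^{iNu}(w_N+b)]\big|-\big|\operatorname{Re}[i^{-k}e^{iNu}w_N]\big|\Big)du.
$$
The integrand is bounded by $|b|$. By dominated convergence, replacing $w_N$ by $u^{-2}$ changes the integral by $o(1)$.

For continuous $F$ on a compact interval, approximation by step functions gives $\int|\operatorname{Re}(e^{iNu}F)|\to(2/\pi)\int|F|$. Apply this on compact intervals not containing zero, and use the bound $|b|$ elsewhere. The integral tends to $2J(b)/\pi$, so
$$
|E_fL(Y)-f(0)|\le B\|Q\|_1=a\Big\{1+\frac{kJ(b)+o(1)}{\pi N}\Big\}.\tag{A.9}
$$

*Step 3: the variance.* The substitution $t=T+s/S$ gives
$$
L(Su)=\frac{c_k}{NS}\operatorname{Re}\Big\{\frac{e^{iNu}}{\phi(T)}\int v_T(s)e^{isu}ds\Big\},\qquad
v_T(s)=\frac{NG(T+s/S)}{\pi c_km_T(s)}\,1\{s>-N\}.
$$
By (A.1), (A.3), (A.7), and dominated convergence, $v_T$ tends in $L_1$ to
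$$
v(s)=e^s\{\max(-s,0)-\tilde b(s)/(2\pi)\}.
$$
The inner integral therefore tends, uniformly in $u$, to
$$
V(u)=-(u-i)^{-2}-b(u-i).
$$
Moreover,
$$
\big|E_f\{e^{2iTY}V(Y/S)^2\}\big|\le\int|(v*v)(s)|\,|\phi(2T+s/S)|\,ds\to0
$$
uniformly in $f$. Now use $(\operatorname{Re}x)^2=(|x|^2+\operatorname{Re}x^2)/2$ and the identity $c_k/\{NS|\phi(T)|\}=\sqrt2(e/\pi)^2\sigma$. They give
$$
\begin{aligned}
\{E_fL(Y)^2\}^{1/2}&\le\{(e/\pi)^2M(b)+o(1)\}\sigma,\\
\sup|L|&\le\{\sqrt2(e/\pi)^2M(b)+o(1)\}\sigma.
\end{aligned}\tag{A.10}
$$

*Step 4: the choice of $b$.* The singularity of $b_\varepsilon$ at zero is removable. So $b_\varepsilon$ is analytic and $O\{(1+|u|)^{-2}\}$ in $|\operatorname{Im}u|\le3/2$. We have
$$
J(b_\varepsilon)\le\int\Big\{\frac{\pi^2}{4\sinh^2(\pi u/2)}-\frac1{u^2}\Big\}du
=\Big[\frac1u-\frac\pi2\coth\frac{\pi u}2\Big]_{-\infty}^{\infty}=-\pi.
$$
By (A.5),
$$
|(u-i)^{-2}+b_\varepsilon(u-i)|=(\pi/e)^2e^{\varepsilon(1-u^2)},
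$$
so $M(b_\varepsilon)=(\pi/e)^2e^\varepsilon$.

The function $b$ of Section 2 is the convolution of $b_\varepsilon$ with a Fejér kernel. As $r\to\infty$ it tends to $b_\varepsilon$ in $L_1(\mathbb R)$ and uniformly on $\operatorname{Im}u=-1$. Also $|J(b)-J(b_\varepsilon)|\le\|b-b_\varepsilon\|_1$. Hence, for every $\eta>0$, some pair $(\varepsilon,r)$ gives
$$
J(b)\le-(1-\eta)\pi,\qquad M(b)\le(1+\eta)(\pi/e)^2.
$$
Insert this in (A.9) and (A.10), and let $\eta\to0$ sufficiently slowly with $T$. ∎

### A.3 The Hardest Pair of Densities

**Lemma 2.** Let $k\ge\beta-1$. For large $T$ there are infinitely differentiable $f_+,f_-\in C_k(B)$ with $f_+(0)-f_-(0)>2a$, under which $Y$ has densities $g(1+\xi)$ and $g(1-\xi)$ satisfying
$$
\sup|\xi|\le\tfrac12,\qquad\int\xi^2g\le C\zeta^2.
$$
If $k>\beta-1$, they can be chosen so that $\sup|\xi|\to0$ and $\int\xi^2g\le\{1+o(1)\}\zeta^2$.

*Proof. Step 1: the perturbation.* The Euler spline
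$$
\Psi(x)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}\cos\{(2j+1)x\}}{(2j+1)^{k+1}}
$$
has $\Psi(0)=K_k$ and $\Psi^{(k)}(x)=\operatorname{sgn}\cos(x+k\pi/2)$ almost everywhere. Fix $\varepsilon>0$, let $R(u)=e^{-\varepsilon u^2}$, and put
$$
D(u)=R(u)\big[\Psi\{Nu+\theta(u)\}-\nu\big],
$$
where the constant $\nu$ makes $\int D=0$. Separating the first harmonic,
$$
D=\frac4\pi\operatorname{Re}\{e^{iNu}(A+H)\}-\nu R,
$$
$$
A=R\,e^{i\theta},\qquad H=R\sum_{l=3,5,\ldots}\pm\,l^{-k-1}e^{i(l-1)Nu+il\theta}.
$$
In the Fourier integrals of $A$ and $uA$, move the contour to $\operatorname{Im}u=\pm3/2$. In those of each term of $H$ and $uH$, move it to $\operatorname{Im}u=1$, where $|e^{i\theta}|\le2$ by (A.5). The Gaussian factor justifies these shifts. The result is
$$
|\tilde A(s)|+|\tilde A'(s)|\le Ce^{-3|s|/2},\qquad|\tilde H(s)|+|\tilde H'(s)|\le Ce^{s-2N}.\tag{A.11}
$$
Taking $s=-N$ shows that $\nu=O(e^{-3N/2})$. By (A.4), $\nu=o(|\phi(T)|)$.

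*Step 2: its convolution with the error.* Use the norm
$$
\|F\|_*^2=\int(1+u^2)|F(u)|^2du=\frac1{2\pi}\int(|\tilde F|^2+|\tilde F'|^2).
$$
Convolution with the law of $Z/S$ takes $e^{iNu}F$ to $\overline{\phi(T)}e^{iNu}\mathcal MF$, where $\mathcal M$ multiplies the transform by $\overline{m_T}$. By (A.1), (A.2), (A.11), and dominated convergence, $\|\mathcal MA-A(\cdot+i)\|_*\to0$.

We also have $\|\mathcal MH\|_*\to0$. To see this, note that $(|m_T|+|m_T'|)(|\tilde H|+|\tilde H'|)$ is at most $Ce^{s-3N/4}$ for $s<-N$, and at most $Ce^{-7N/4}$ for $|s|\le N$. For $s>N$ the first factor is at most $Ce^{-3N/4}$, while $\|H\|_*\le C$.

Finally, $\|ER(\cdot-Z/S)\|_*\le C$ because $E|Z|<\infty$. Therefore
$$
ED(u-Z/S)=\frac4\pi\operatorname{Re}\{\overline{\phi(T)}e^{iNu}A(u+i)\}+r_T(u),\qquad\|r_T\|_*=o(|\phi(T)|).\tag{A.12}
$$

*Step 3: membership of the class.* Almost everywhere, with the derivatives of $\Psi$ evaluated at $Nu+\theta(u)$,
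$$
N^{-k}D^{(k)}=R\Psi^{(k)}+\frac kN\{R\theta'\Psi^{(k)}+R'\Psi^{(k-1)}\}+O\{N^{-2}(1+|u|)^CR\}.
$$
Both $\theta'$ and $R'/R$ are $O(|u|)$. For $|u|\le1$ the modulus of this expression is thus at most
$$
\exp(-\varepsilon u^2+C|u|/N+C/N^2)\le1+C_1N^{-2}.
$$
For any fixed $\delta>0$ and $|u|\ge\delta$, it is at most $e^{-\varepsilon\delta^2}+O(N^{-1})$.

Let $p$ be a smooth density that is constant on some interval $(-\delta,\delta)$, has $p$ and $p^{(k)}$ bounded, and satisfies $p(u)\ge c/(1+u^2)$. Define
$$
f_0(x)=S^{-1}p(x/S),\qquad\Delta(x)=\frac{BT^{-k}}{1+C_1N^{-2}}D(x/S),\qquad f_\pm=f_0\pm\Delta.
$$
For $|x|<\delta S$ we have $f_0^{(k)}=0$ and $|\Delta^{(k)}|\le B$. Elsewhere $|\Delta^{(k)}|$ stays below $B$ by a fixed amount, and $f_0^{(k)}\to0$ uniformly. So $|f_\pm^{(k)}|\le B$ for large $T$. Furthermore,
$$
\sup|\Delta|/f_0\le(1+\sup|\Psi|)\,BST^{-k}\sup(R/p).\tag{A.13}
$$

If $k>\beta-1$, the right side of (A.13) tends to zero. In this case choose $\varepsilon<1$ and $p\ge(1-\varepsilon)\rho$. Such a $p$ is obtained by using the spare mass $\varepsilon$ to add Cauchy tails and to level the density near zero.

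If $k=\beta-1$, then $ST^{-k}=\gamma$. In this case take $\varepsilon$ large. Then $\int R$ is small, so $p$ can be chosen to make the right side of (A.13) at most $1/2$.

In both cases $f_\pm$ are densities with $\sup f_\pm\to0$, so they belong to $C_k(B)$ for large $T$.

*Step 4: the information in one observation.* Let $g$ and $\xi g$ be the convolutions of $f_0$ and $\Delta$ with the error law. Then $\sup|\xi|\le\sup|\Delta|/f_0$. The function $Sg(Su)=Ep(u-Z/S)$ tends to $p(u)$ and is at least $c/(1+u^2)$. By (A.12), dominated convergence, and the Riemann–Lebesgue lemma,
$$
\int\xi^2g\sim\frac8{\pi^2}B^2S^2T^{-2k}|\phi(T)|^2\int\frac{|A(u+i)|^2}{p(u)}du
=\zeta^2\int e^{2\varepsilon(1-u^2)}\frac{\rho(u)^2}{p(u)}du,
$$
where the equality uses (A.5). The last integral is finite. When $p\ge(1-\varepsilon)\rho$ with $\varepsilon<1$, it is at most $e^{2\varepsilon}/(1-\varepsilon)$.

The construction gives $\Delta(0)=a(T)\{1+O(N^{-2})\}$. Carry it out at $T'=T-\varepsilon/S$ instead of $T$. Then $\Delta(0)>a(T)$ for large $T$, and $\zeta(T')/\zeta(T)\to e^\varepsilon$. When $k>\beta-1$, let $\varepsilon\to0$ sufficiently slowly.

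Finally, convolve $f_\pm$ with a smooth compactly supported density, narrow enough to preserve the strict separation at zero. This preserves the class. It replaces $\xi$ by a conditional expectation of $\xi$, so it increases neither $\sup|\xi|$ nor $\int\xi^2g$. ∎

### A.4 Proof of Theorems 4(a), 4(b), 1, and 2

*Attainable coverage.* Take $T=T_n$ and $\hat f(0)=n^{-1}\sum L_T(Y_j)$, and put $U=\hat f(0)-E_f\hat f(0)$. By Lemma 1 the absolute bias is at most $a-d$, where $d\sim ka/N$. Thus $n^{1/2}d/\sigma\sim z_n$. If the bias is nonnegative, an error exceeding $a$ requires $U>d$ or $U<-a$. The other case is symmetric. By passing to subsequences, we may assume that $z_n\to z\in(0,\infty]$.

Suppose that $z<\infty$, and take any sequence of densities in $C_k(B)$. The centered summands are bounded by $4\sigma$. So, along a further subsequence, $n^{1/2}U/\sigma$ has a centered normal limit with variance at most 1. Since $n^{1/2}a/\sigma=Nz_n/k\to\infty$, the limiting failure probability is at most $\Phi(-z)$.

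If $z=\infty$, Bernstein's inequality and $d/\sigma\sim\zeta\to0$ give
$$
P_f(|U|>d)\le2\exp\{-(1+o(1))z_n^2/2\}
$$
uniformly in $f$. In both cases $\Pi_n(a_n)\ge\Phi\{(1+o(1))z_n\}$.

*Bounds for arbitrary estimators.* Let $p_\pm$ be the joint densities of the sample under the pair of Lemma 2. Put
$$
y_n^2=n\int\xi^2g,\qquad\omega=\int g(1-\xi^2)^{1/2},
$$
so that $\int(p_+p_-)^{1/2}=\omega^n$. The two events $\{|\hat f(0)-f_\pm(0)|\le a\}$ are disjoint. Hence the smaller of the two coverage probabilities, and with it $\Pi_n(a)$, is at most
$$
1-\frac12\int\min(p_+,p_-)\le\frac12+\frac12(1-\omega^{2n})^{1/2}\le\Phi(\sqrt8\,y_n).\tag{A.14}
$$
The first inequality is Cauchy–Schwarz. The second uses $\omega\ge1-y_n^2/n\ge e^{-2y_n^2/n}$ and $\{2\Phi(x)-1\}^2\ge1-e^{-x^2/2}$. The latter compares the bivariate normal probabilities of a square and its inscribed disc. Since $y_n\le Cz_n$, Theorem 4(a) follows.

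Now let $k>\beta-1$. Then $\sup|\xi|\to0$ and $y_n\le\{1+o(1)\}z_n$, and
$$
\omega^n=\exp\{-(1+o(1))y_n^2/2\}.\tag{A.15}
$$
Let $E^*$ refer to sampling from the density $g(1-\xi^2)^{1/2}/\omega$, and put $\Lambda=\sum_j\operatorname{artanh}\xi(Y_j)$. Then
$$
\int\min(p_+,p_-)=\omega^nE^*e^{-|\Lambda|}.
$$
Because $\int\xi g=0$, we have $E^*\Lambda=o(y_n^2)$ and $\operatorname{var}^*\Lambda\sim y_n^2$.

If $y_n\to y<\infty$, Lindeberg's theorem shows that $\Lambda$ is asymptotically $N(0,y^2)$. The last display then tends to $2\Phi(-y)$. If $y_n\to\infty$, Jensen's inequality bounds it below by $\exp\{-(1+o(1))y_n^2/2\}$. Using subsequences and the first expression in (A.14), we conclude that $\Pi_n(a_n)\le\Phi\{(1+o(1))z_n\}$. This proves (2.4).

*Mean squared error.* Choose $T$ as in Theorem 4(b), so that $T\to\infty$ and $n\zeta^2=k/N$. Then $\sigma^2/n=ka^2/N$. Lemma 1 bounds squared bias plus variance by
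$$
a^2\{1-2k/N+k/N+o(1/N)\}.
$$
Conversely, pointwise minimization and Cauchy–Schwarz show that the average risk of any estimator at $f_+$ and $f_-$ is at least
$$
2a^2\int\frac{p_+p_-}{p_++p_-}\ge a^2\omega^{2n}\ge a^2\Big\{1-\frac{k+o(1)}N\Big\},
$$
by (A.15). This completes Theorem 4(b).

*Normal errors.* Here $\beta=2$ and
$$
\log z_n^2=\log n-T_n^2-(k-1)\log T_n^2+\log(8e^4B^2/\pi^4).
$$
The function $x+(k-1)\log x$ has derivative tending to 1, and it equals $\log n+o(1)$ at $x=\log n-(k-1)\log\log n$. So $z_n\to\infty$ is equivalent to (2.3), and Theorem 1 follows.

The equation $nN\zeta^2=k$ gives
$$
T^2=\log n-(k-2)\log\log n+\log\{8e^4B^2/(k\pi^4)\}+o(1).
$$
The risk in Theorem 4(b) equals $K_k^2B^2\{T^2+1+o(1)\}^{-k}$, which is Theorem 2. ∎

### A.5 Proof of Theorems 4(c) and 3

*Part (a).* Take $b=0$ and $T=t_n-1$, and fix $f\in C_k(B)$ and $\delta>0$. Then
$$
T^{k+1}Q(x)=T^2w(Tx)\cos(Tx-k\pi/2).
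$$
By (A.6), $T^2w(Tx)\to c_kx^{-2}$ in $L_1(|x|>\delta)$. The Riemann–Lebesgue lemma and averaging of $|\cos|$ give
$$
T^{k+1}\int_{|x|>\delta}Qf^{(k)}\to0,\qquad T^{k+1}\int_{|x|>\delta}|Q|\to\frac{2kK_k}{\pi\delta}.
$$
Since $B\|Q\|_1=a(T)$, (A.8) bounds the absolute bias by
$$
a(T)\Big\{1-\frac{2k}{\pi\delta T}+o(T^{-1})\Big\}.
$$
By hypothesis, $a_n\ge a(T)(1-C/T)$. For small $\delta$ and large $n$, therefore, $a_n$ exceeds the absolute bias by at least $a(T)/T$.

By (A.10) the standard deviation of the estimator is at most $Ca(T)/(Nn^{1/2}\zeta)$. We have $n^{1/2}|\phi(T)|=|\phi(T)/\phi(T+1)|\ge e^{S/2}$, so $n^{1/2}\zeta\to\infty$. The standard deviation is thus $o\{a(T)/T\}$, and Chebyshev's inequality proves the claim.

*Part (b).* We use the classical Baire category method of condensing singularities. The class $C_k(B)$ is closed in $L_1$, because its derivative constraint is equivalent to $|\int fF^{(k)}|\le B\|F\|_1$ for all smooth compactly supported $F$. It is therefore complete.

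By (A.8) with $b=0$, the map $f\mapsto f(0)$ is a uniform limit on $C_k(B)$ of the continuous maps $f\mapsto\int Wf$, so it is continuous. The law of the sample is continuous in $f$ in total variation. Hence
$$
\pi_n(f)=P_f\{|\hat f(0)-f(0)|\le a_n\}
$$
is upper semicontinuous, and the sets
$$
\mathcal U_j=\bigcup_{n\ge j}\{f\in C_k(B):\pi_n(f)<1/2+1/j\}
$$
are open. On their intersection $\liminf\pi_n\le1/2$. It remains to show that each is dense.

Call $f_0\in C_k(B)$ *regular* if, for some $B_0<B$ and $c,\delta>0$,
$$
\frac c{1+x^2}\le f_0(x)\le B_0,\qquad|f_0^{(k)}|\le B_0,\qquad f_0^{(k)}=0\text{ on }(-\delta,\delta).
$$
Regular densities are dense. Mixing a given density with a small proportion of a wide Cauchy density produces an $f$ with the first two properties. To obtain the third, let $F$ be the $k$-fold integral from zero of $f^{(k)}1_{(-\delta,\delta)}$. Let $\chi$ be a fixed smooth compactly supported function equal to 1 on $[-1,1]$. On the support of $\chi$, the functions $F,\ldots,F^{(k-1)}$ are $O(\delta)$. So $f-\chi F$, renormalized, is regular for small $\delta$ and tends to $f$ as $\delta\to0$.

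Fix a regular $f_0$. Let $R_0$ be the characteristic function of a smooth symmetric density supported in some interval $[-r,r]$, scaled so that $B|R_0(x)|\le(B-B_0)/2$ for $|x|\ge\delta$. For a constant $C_2$,
$$
T^{-k}\big|(d/dx)^k\{R_0(x)\Psi(Tx)\}\big|\le|R_0(x)|+C_2/T.
$$
Restrict $n$ to a subsequence on which $T_n-t_n\to\infty$, and put
$$
T=T_n-2C_2,\qquad\Delta(x)=\frac{BT^{-k}}{1+C_2/T}R_0(x)\Psi(Tx).
$$
Then $\Delta(0)>a_n$ and $|\Delta(x)|\le CT^{-k}/(1+x^2)$. Also, $\tilde\Delta$ vanishes on $|t|<T-r$, so $\int\Delta=0$. It follows that $f_0\pm\Delta\in C_k(B)$ for large $n$, and both densities tend to $f_0$ in $L_1$.

Write the corresponding densities of $Y$ as $g(1\pm\xi)$. Then $\sup|\xi|\to0$ and $g(y)\ge c/(1+y^2)$. Eventually $T-r\ge t_n+1$. Put $S_n=\gamma t_n^{\beta-1}$. Plancherel's identity, and then (A.2) applied at $t_n$, give
$$
n\int\xi^2g\le Cn\|\Delta\|_*^2\sup_{t\ge t_n+1}\{|\phi(t)|^2+|\phi'(t)|^2\}\le CS_n^2e^{-3S_n/2}\to0.
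$$
By the argument for (A.14), one of $f_0\pm\Delta$ has $\pi_n\le1/2+o(1)$, and so belongs to $\mathcal U_j$ for large $n$. Thus every $\mathcal U_j$ is dense, and Baire's theorem completes the proof. ∎
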